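# Target Assignment and Path Finding for Two Teams on Warehouse Maps Is a Closest Vector Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the makespan of the TAPF (combined target-assignment and path-finding) problem can be approximated in polynomial time. One team can be routed optimally, and the best published hardness factor for two teams is 3/2. We consider warehouse maps, which are square arrays of one-lane aisles with $|V|$ unblocked cells. We prove that two-team TAPF on these maps can be approximated within $O(|V|^{1-\varepsilon})$ for some $\varepsilon>0$ if and only if the closest vector problem for lattices can be approximated within a factor polynomial in the dimension. A standard conjecture of lattice cryptography says that the latter is impossible. Under this conjecture, the exponent 1 is tight: we give an $O(|V|)$-approximation for any number of teams on every 2-connected graph that is not a cycle. We also give an $O(\log|V|)$-approximation on warehouse maps when every team has one agent. Under the conjecture, two teams are thus far harder on these maps than both anonymous and non-anonymous agents.

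## 1 Introduction

Robots in a warehouse are often interchangeable within groups. Any empty robot can fetch a shelf, for example, but a loaded one cannot. Ma and Koenig [16] modeled this situation as the **TAPF (combined target-assignment and path-finding) problem**. Agents on a graph $G=(V,E)$ form teams, and each team owns one target per member. The agents must reach targets of their own teams without collisions in as few time steps as possible.

Their optimal algorithm CBM routes each team by network flow and resolves collisions between teams by a search that can take exponential time. This leaves open how much of the tractability of one team survives when there are only a few teams. We show that, under a standard conjecture, almost none of it survives in the worst case.

### 1.1 Related Work

TAPF lies between two versions of MAPF (multi-agent path finding):

- The **anonymous MAPF problem** has one team. Maximum flow yields a solution of minimum makespan in polynomial time [22].
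- The **non-anonymous MAPF problem** has one agent per team. Its feasibility can be decided in polynomial time [23], but factors below 4/3 are NP-hard [17]. Obstacle-free grids admit a constant-factor approximation, which extends to teams [4]. Bounds for densely packed polyominoes appear in [6].

Two-team TAPF is NP-hard on grids with obstacles [8] and on trees [9]. It is NP-hard to approximate below 4/3 [17] and below 3/2 [19], the strongest factor listed in a recent overview [15]. We know of no earlier connection to lattice problems.

### 1.2 Contribution

We establish the following picture for polynomial-time algorithms on warehouse maps.

| Teams | Approximability of the makespan |
|---|---|
| one team | optimal [22] |
| two teams | within $O(\lvert V\rvert)$; within $O(\lvert V\rvert^{1-\varepsilon})$ for some $\varepsilon>0$ exactly if closest lattice vectors can be approximated within a polynomial factor |
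| one agent per team | within $O(\log\lvert V\rvert)$ |

Together with a recent lattice result [11], our reduction also rules out a factor $|V|^c$ for some $c>0$ unless P = NP. The hard instances can have arbitrarily low constant density, and all but two of their agents start on targets of their own teams.

The main observation is that a long aisle with periodically arranged teams can be shifted by any multiple of the period without changing its appearance. Each team is conserved where aisles meet, so the shifts satisfy integer linear equations. A fast plan corresponds to a small solution of these equations. Section 3 shows that two teams can express arbitrary equations. Section 4 presents the **SAS (Shift-And-Sort) algorithm**, which turns small solutions into fast plans.

Several ingredients have precedents. Itai [12] encoded linear systems, with binary carries, as capacitated two-commodity flows. Property 2 is the three-step exchange of Yu [21], stated for more general graphs. Properties 4 and 5 use ideas from token swapping [20], routing by involutions [2] and stack rearrangement [9]. Property 7 builds on [4].

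## 2 TAPF and Lattices

In this section, we define both problems and develop the maneuvers used later. All constructions take polynomial time.

### 2.1 Definition and Properties

We use the model of [16]. Start vertices are distinct, and so are targets. In each time step, every agent waits or crosses an edge. Two agents may neither occupy the same vertex nor cross the same edge in opposite directions. They may follow each other and rotate around cycles.

A *solution* ends with every agent on a target of its team. Its *makespan* is its number of steps. We write OPT for the minimum makespan and assume $\mathrm{OPT}\ge1$. An instance is *aligned* if its set of start vertices equals its set of targets.

We call a graph *biconnected* if it is 2-connected and not a cycle. A *junction* is a vertex of degree at least three. A *corridor* is a path between two junctions whose inner vertices have degree two. The number of corridors is $m$.

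For $R\ge4$ and $L\ge3$, the *warehouse map* $W(R,L)$ is the 4-neighbor grid on the cells $(x,y)\in\{0,\dots,RL\}^2$ such that $L$ divides $x$ or $y$. A cell is a *crossing* if $L$ divides both coordinates. The paths of length $L$ between neighboring crossings are *aisles*, and they enclose $R^2$ *blocks*. All crossings except the four corners are junctions. The map is biconnected, with $m=\Theta(R^2)$ and $|V|=\Theta(mL)$.

**Property 1.** *Consider a solution of makespan at most $T$ of an aligned instance, and a path with positions $0,\dots,\ell$ whose inner vertices have degree two. Let agents $1,2,\dots$ be those that start on inner positions, at $p_1<p_2<\cdots$. The net number $\sigma$ of forward crossings is the same for all edges of the path. Every agent $i$ with $T<p_i<\ell-T$ ends at $p_{i+\sigma}$.*

*Reason.* Each inner vertex is entered as often as it is left, which gives the first claim. Agent $i$ stays on inner positions, and no agent can pass it. The number of agents on inner positions below it therefore changes by $\sigma$.

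### 2.2 Realizing Permutations

Place a *token* on every vertex, either an agent or a blank. A plan *realizes* a permutation $\pi$ if it moves the token on each vertex $v$ to $\pi(v)$ without collisions. A permutation of a subset of $V$ fixes all other vertices. Every plan can be run backward.

**Property 2.** *In a biconnected graph, the transposition of a junction $w$ and a neighbor $x$ can be realized in three steps.*

*Reason.* Take a minimal tree in $G-w$ that connects $x$ and two other neighbors of $w$. It yields internally disjoint paths $P_1,P_2,P_3$ from $w$ to a common vertex, where $P_1$ begins with the edge $wx$. Perform three rotations:

1. toward $w$ on $P_1$ and away from $w$ on $P_2$;
2. toward $w$ on $P_2$ and away from $w$ on $P_3$;
3. toward $w$ on $P_3$ and away from $w$ on $P_1$.

The token on $w$ moves along $P_2$, returns and moves to $x$. The token on $x$ moves to $w$, moves along $P_3$ and returns to $w$. Every other token on the three paths crosses one edge and later crosses it back.

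**Property 3.** *Let $f$ be an integer circulation that uses each edge in at most one direction and sends at most $M$ units into each vertex. There is a plan of $M$ steps, each rotating disjoint cycles, in which every edge $e$ is crossed exactly $|f(e)|$ times, always in the direction of $f$.*

*Reason.* View $f$ as a directed multigraph, and add loops until all in-degrees and out-degrees equal $M$. By König's theorem, its arcs split into $M$ permutations. None has a cycle of length two.

**Property 4.** *Let $G$ be biconnected, and let $U\subseteq V$ be connected and contain a junction. A permutation of $U$ whose displacements in $G[U]$ sum to $\Delta$ can be realized in $O(\Delta+|U|)$ steps.*

*Reason.* We first construct a closed walk with marked steps such that exchanging tokens across the marked steps, in order, gives the permutation.

To transpose $x$ and $y$, walk along a shortest path from $x$ to $y$ and back, marking all steps except the first step back. For a cycle $(v_1\dots v_k)$ of the permutation, start at $v_k$ and perform the transpositions $(v_k\,v_{k-1}),\dots,(v_2\,v_1)$. Use unmarked steps between them and to return to $v_k$. Splice these walks into a traversal of a spanning tree of $G[U]$ that starts at a junction. The total length is $O(\Delta+|U|)$.

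Now cut the walk at its visits to junctions. Each piece starts at a junction $w$ and stays in one corridor, whose positions we number from $w$. Fix a cycle of $G$ through this corridor. While the piece crosses edge $(x,x+1)$, keep the cycle rotated by $x$ positions toward $w$. The two relevant tokens are then on positions 0 and 1, where Property 2 exchanges them if the step is marked. Consecutive steps require at most one rotation. Undoing the rotation at the end takes no longer than the piece itself.

The next three properties concern $W(R,L)$. A plan is *local* if it moves tokens only within distance $O(L)$ of one junction. A collection of $O(1)$ local plans per junction splits into $O(1)$ classes whose members use disjoint cells and can run in parallel.

**Property 5.** *For $1\le r\le L/6$, every permutation of the ball of radius $r$ around a junction $w$ can be realized by a local plan of $O(r\log 2r)$ steps.*

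*Reason.* Every permutation is a product of two involutions, so it suffices to exchange disjoint pairs of partners.

Track the at most $4r+1\le L-1$ tokens of the ball. Regard the aisles at $w$ as stacks, and count the token on $w$ as the top of one of them. A move of the top token from stack $i$ to stack $j$ costs at most one step:

- If the token on $w$ is counted with stack $i$, count it with stack $j$ instead.
- If it is counted with stack $k\ne i$, rotate a cycle that enters $w$ by aisle $i$ and leaves by aisle $k$. Count the new token on $w$ with stack $j$.

The boundary of one or two blocks at $w$ serves as this cycle. We pop only tracked tokens, so they always form the top parts of the stacks and never reach another crossing.

Binary radix sort with three stacks uses $O(r\log 2r)$ moves to put all tracked tokens on stack 1, with partners adjacent. Move them one by one to stack 2. When the first token of a pair is on $w$, exchange it with its partner by Property 2, applied to the blocks at $w$. Finally, undo all stack rotations in reverse order, omitting the exchanges. Partners have traded places, and every other token is restored.

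**Property 6.** *Let $H$ consist of the aisles that bound the blocks of a $2\times3$ or $3\times2$ rectangle of blocks. Every permutation of $H$ can be realized by a local plan of $O(L\log L)$ steps.*

*Reason.* For $L<12$, apply Property 4 in $H$. Otherwise, let $r=\lfloor L/6\rfloor$ and fix the ball of radius $r$ around a junction $w$ of $H$. The permutation is a product of $O(1)$ involutions that each move at most $r$ tokens. Consider one of them and track its tokens.

Since $H$ is 2-connected, it is covered by $O(1)$ cycles through $w$. Each avoids the inner cells of some aisle at $w$. Process the cycles in turn. For each one, alternate between two operations until the cycle has made a full turn, beginning and ending with the first:

1. Use Property 5 to move all tracked tokens in the ball onto the avoided aisle.
2. Rotate the cycle by $r$ positions.

After $O(1)$ operations in total, all tracked tokens are in the ball. Exchange the partners there and run the gathering plan backward.

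**Property 7.** *Every permutation of $W(R,L)$ with maximum displacement $d$ can be realized in $O((d+L)\log L)$ steps.*

*Reason.* We use [4, Theorem 3]: on a fully occupied rectangular grid with both sides at least three, a permutation with maximum displacement $d'$ can be realized in $O(d')$ steps, computed in polynomial time.

Assign cell $(x,y)$ to a *district* by rounding $x/L$ and $y/L$ to the nearest integers in $[1,R-1]$, with ties rounded down. The districts form an $(R-1)\times(R-1)$ grid, and each has $O(L)$ cells. Property 6 applies to the union of two adjacent districts. The aisle between their central junctions has at least $h=\lfloor(L-1)/2\rfloor$ inner cells on either side of their border.

Draw one arc per token from its start district to its destination district, and add loops to make this multigraph regular. It splits into $O(L)$ permutations of the districts, called *layers*. Each layer has displacement $O(d/L+1)$ and hence, by [4], a schedule of $O(d/L+1)$ steps on the grid of districts.

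Process the layers in $O(1)$ batches of at most $h$ layers. Within a batch, represent each added loop by a token of its district that the batch does not otherwise use. Enough such tokens exist, and each ends the batch in its original district.

One step of all schedules of a batch is simulated as follows. Suppose that $k$ tokens must cross a border in one direction and $k'\le k$ in the other. Exchange $k'$ pairs by Property 6. The remaining amounts $k-k'\le h$ form a circulation. Use Property 6 to line up the remaining tokens directly before their borders, and apply Property 3. Exactly these tokens cross borders.

Each simulated step takes $O(L\log L)$ steps. A final permutation within each district completes the plan.

### 2.3 The Closest Vector Problem

An instance of the **CVP (closest vector problem)** consists of an integer matrix $B$ with $n$ rows and linearly independent columns, and a vector $t\in\mathbb Z^n$. We call $n$ its dimension and write $N$ for its bit length. Let
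$$\delta=\min_{z\text{ integer}}\|Bz-t\|_\infty .$$
A $\gamma$-approximation is an integer vector $z$ with $\|Bz-t\|_\infty\le\gamma\delta$.

The **lattice conjecture** states that no polynomial-time algorithm achieves $\gamma=n^{O(1)}$; see [18]. The conjecture is the same for the Euclidean norm, since the two norms differ by at most $\sqrt n$. The following standard rounding argument controls the bit length.

**Property 8.** *If the CVP can be approximated within $N^{O(1)}$ in polynomial time, then it can be approximated within $n^{O(1)}$ in polynomial time.*

*Reason.* We use Euclidean norms here, also for $\delta$. Make $B$ LLL-reduced [14] and subtract Babai's approximation [3] from $t$. Then $r=\|t\|\le2^n\delta$, and we may assume $r>0$.

A closest vector has length at most $2r$. We may thus delete the last column as long as its Gram–Schmidt length exceeds $2r$. If no column remains, zero is a closest vector. Otherwise, the remaining columns have length $2^{O(n)}r$. Replace each column shorter than $8^{-n}r$ by its smallest positive multiple of at least that length. This at most doubles the distance from $t$ to the lattice.

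The orthogonality defect is at most $2^{n^2}$, so $r\|z\|_1\le2^{O(n^2)}\|Bz\|$. For integer $z$, both $r$ and $\|Bz\|$ are at most $(2^n+1)\|Bz-t\|$. Rounding all entries to multiples of a sufficiently small $\eta=2^{-O(n^2)}r$ therefore keeps the columns independent and changes every $\|Bz-t\|$ by at most a factor of two. Dividing by $\eta$ gives an instance with $N=n^{O(1)}$.

## 3 Reduction from the Closest Vector Problem

In this section, we turn a CVP instance into a 0/1 matrix and then draw the matrix on a warehouse map.

### 3.1 From Lattices to Matrices

Let $A$ be a 0/1 matrix with an even number of columns and at most six ones per row. A *witness* is an integer vector $y$ with $Ay=0$ and $y_1=1$. It is *small* if $\|y\|_\infty\le3$ and $y_{2i}=-y_{2i-1}$ for all $i$.

**Property 9.** *Given a CVP instance and an integer $0\le k\le N$, one can construct such a matrix $A$ with two guarantees. If $\delta<2^k$, then a small witness exists. Every witness $y$ yields an integer vector $z$ with $\|Bz-t\|_\infty\le(2^k-1)\|y\|_\infty$.*

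*Reason.* By repeated doubling, polynomially many additions and subtractions compute the entries of $Bz-t$ from the entries of $z$ and the constant 1. For a closest vector, Cramer's rule bounds the absolute values of all these numbers by $2^H-1$, for some $H=N^{O(1)}$.

Represent each number as $\sum_{i<H}2^ix_i$ with integer unknowns $x_i$. Express each relation $X+X'=X''$ by
$$x_i+x'_i+c_i-x''_i-2c_{i+1}=0\quad(0\le i<H),\qquad c_0=c_H=0,$$
with new unknowns $c_i$. For the constant 1, call the lowest digit $y_1$ and require the other digits to be zero. For the entries of $Bz-t$, require all digits of index at least $k$ to be zero.

The digit equations imply the relations, which gives the second guarantee. If $\delta<2^k$, use the signed binary digits, in $\{-1,0,1\}$, of the numbers computed from a closest vector. The carries
$$c_i=2^{-i}\sum_{j<i}2^j(x_j+x'_j-x''_j)$$
are then integers of absolute value at most three.

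It remains to obtain 0/1 coefficients. Give every unknown $x$ a twin $\bar x$ and add the equation $x+\bar x=0$. Replace every term $x$ or $-x$ of a digit equation by a fresh unknown $w$, tied to it by $w+\bar x=0$ or $w+x=0$, respectively. Here $-2c_{i+1}$ counts as two terms. Give the fresh unknowns twins as well, and list twins consecutively.

### 3.2 From Matrices to Warehouses

Fix an even *spacing* $q\ge2$. Let $L\ge240q$ be a multiple of $2q$. Let $R$ be the number of rows of $A$ plus the number of its columns plus four. Number the vertical lines of $W(R,L)$ by $0,\dots,R$. Number its rows of blocks, called *strips*, by $1,\dots,R$ from the bottom.

In every aisle, each of the positions $q/2,3q/2,\dots,L-q/2$ is both a start vertex and a target. The instance is thus aligned, and its agents are at pairwise distance at least $q$. The two teams are red and blue. Agents and targets are colored as follows.

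- Horizontal aisles are blue on the top and bottom lines and red elsewhere.
- If $A_{ij}=1$, then the aisle of line $j$ in strip $i+1$ is *mixed*. Its agents alternate between red and blue, and each target has the color of the agent that starts on it.
- The aisle of line 1 in strip 1 is the *driver*. It is blue, except for a red agent at height $(L-q)/2$ and a red target at height $(L+q)/2$.
- All other vertical aisles are blue.

Only two agents, both in the driver, start on targets of the wrong color.

### 3.3 Analysis of Properties

**Property 10.** *If $A$ has a small witness $y$, then OPT is at most a constant that depends only on $q$.*

*Reason.* We define two circulations. The blue one sends $y_j$ units up line $j$ for every column $j$. It is closed along the top and bottom lines, which is possible since $\sum_jy_j=0$. These lines carry prefix sums of $y$, of absolute value at most three.

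The red one sends $y_j$ units up every mixed aisle of line $j$. In each strip, these at most six amounts sum to zero. We close them along the two red lines that border the strip.

The sum $f$ of the two circulations is at most 36 in absolute value. Apply Property 3 to $f$ and repeat each step $q$ times. On every cycle, exactly every $q$-th cell is occupied, so the set of occupied cells is preserved. The agents inside an aisle $e$ advance by $f(e)$ targets.

Let $r=40q$. Every target farther than $r$ from the crossings receives an agent from its own aisle. This agent has the correct color, because the shift is even on mixed aisles and equals one on the driver.

The agents that cross the boundary of a radius-$r$ ball around a crossing, along an aisle $e$, are $|f(e)|$ consecutive agents of that aisle. Their numbers by color equal the values of the two circulations. Each ball therefore keeps its numbers of red and blue agents. The four corner balls are entirely blue and already solved. Property 5 solves all other balls in a constant number of steps.

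**Property 11.** *Every solution of makespan $T\le L/12$ yields a witness $y$ with $\|y\|_\infty\le T$.*

*Reason.* For each color and edge, consider the net number of crossings by agents of that color. These red and blue flows are conserved at every vertex except the two special cells of the driver, whose imbalances cancel. Each flow thus has the same value at both ends of every aisle.

In an aisle of one color, no agent of the other color can reach the middle. The flow of the other color is zero.

In a mixed aisle, the agents near the middle advance by $\sigma$ targets by Property 1. Since the colors alternate, $\sigma$ is even. The agents with a net crossing of a middle edge are $|\sigma|$ consecutive ones. Both flows therefore equal $\sigma/2$.

In the driver, the red agent can reach only one red target, so $\sigma=1$. No red agent reaches height $\lfloor L/4\rfloor$ of this aisle. The blue flow there is 1.

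The inner horizontal lines carry no blue flow. Hence all aisles of line $j$ carry the same blue flow $y_j$ at their ends, with $y_1=1$ and $|y_j|\le T$. Below the middle of strip $i+1$, there are equally many red agents and red targets. The net red flow through this strip is thus zero, and it equals $\sum_jA_{ij}y_j$.

Properties 9–11 together give the following theorem.

**Theorem 1.** *For every even $q\ge2$, there is a constant $C$ such that the following holds. Given a CVP instance, an integer $0\le k\le N$ and a multiple $L\ge240q$ of $2q$, one can construct a two-team instance on $W(R,L)$ in time polynomial in $N$ and $L$. Here $R=N^{O(1)}$ does not depend on $L$, and the agents start at pairwise distance at least $q$. Moreover:*

1. *If $\delta<2^k$, then $\mathrm{OPT}\le C$.*
2. *From a solution of makespan $T\le L/12$, one can compute an integer vector $z$ with $\|Bz-t\|_\infty\le(2^k-1)T$.*

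## 4 Shift and Sort

In this section, we present SAS for any number of teams on a biconnected graph. Its high level chooses a shift for every long corridor by solving a CVP instance. Its low level executes the shifts and sorts the agents near the junctions. SAS uses a CVP algorithm whose factor in dimensions up to $m$ is at most a known integer $\gamma\ge1$.

SAS first merges all teams and executes an optimal anonymous plan [22], which takes at most OPT steps. The remaining instance is aligned. Since the anonymous plan can be reversed, this instance has a solution of makespan at most $2\,\mathrm{OPT}$. A bottleneck matching for each team therefore gives a permutation $\pi_0$ that solves it, fixes all blanks and has maximum displacement at most $2\,\mathrm{OPT}$.

SAS obtains a first candidate solution by realizing $\pi_0$ with Property 4, which also shows that $\mathrm{OPT}=O(|V|^2)$. On warehouse maps, it obtains a second one with Property 7. It then runs the two levels below for every $T$ up to twice this bound on OPT, and returns the best solution found.

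### 4.1 High Level of SAS

Let $D=(\gamma+1)T$. A corridor with positions $0,\dots,\ell$ is *long* if $\ell\ge6D$. Its *zone* consists of the positions strictly between $D$ and $\ell-D$. Its *gate* is the edge $(D,D+1)$. For each long corridor, we use the following notation.

- The occupied inner positions are $p_1<p_2<\cdots$.
- The teams of the agent and of the target at $p_i$ are $u_i$ and $v_i$. We identify teams with unit vectors, so that sums count agents by team.
- The indices with $T<p_i<\ell-T$ form the interval $[\alpha,\beta]$. Those in the zone form $[a,b]$.
- The minimum number of occupied positions among $T$ consecutive inner positions is $\rho\le T$.

A shift $s$ is *admissible* if $|s|\le\rho$ and $u_i=v_{i+s}$ for all $i\in[\alpha,\beta]$. These indices exist by the definition of $\rho$. Shift $s$ carries the following vector through the gate:
$$F(s)=\sum_{i=a-s}^{a-1}u_i\quad(s\ge0),\qquad F(s)=-\sum_{i=a}^{a-s-1}u_i\quad(s<0).$$

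If some long corridor has no admissible shift, SAS discards $T$. Otherwise, it picks an admissible shift $s_0$ for each long corridor. Let $g$ be the greatest common divisor of the differences of its admissible shifts, with $g=0$ if there is only one. Let $c=\sum_{i=\alpha}^{\alpha+g-1}u_i$. SAS gives the corridor an integer unknown $z$, which stands for the shift $s=s_0+gz$. It fixes $z=0$ if $g=0$.

Deleting all gates splits $G$ into *parts*. Send the vector $F(s_0)+zc$ forward through each gate. The *balance equations* require the net inflow of each part to equal its targets minus its agents, counted by team.

The integer solutions of these linear equations, if any, form a translate of a lattice that can be computed in polynomial time [13]. The same holds for the corresponding vectors $(s/\rho)$, which have one coordinate per corridor with $g>0$. After denominators are cleared, minimizing the maximum norm of this vector is a CVP instance of dimension at most $m$. SAS calls the CVP algorithm on it. It discards $T$ unless it obtains a solution with $|s|\le\gamma\rho$ for every long corridor.

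### 4.2 Low Level of SAS

Agents on a path *slide* to destinations in the same order by moving toward them at full speed. After $\tau$ steps, an agent with start $p$ and destination $p'$ is at the median of $p-\tau$, $p'$ and $p+\tau$. Sliding therefore preserves the order and causes no collisions.

We describe four stages for a corridor with $s\ge0$. The case $s<0$ is the mirror image.

1. Agents $a-s,\dots,a-1$ slide to the $s$ positions directly before the zone. Agents $b-s+1,\dots,b$ slide to the last $s$ positions of the zone.
2. SAS extends the shifts of all long corridors to a circulation and applies Property 3.
3. The agents in the zone slide to $p_a,\dots,p_b$.
4. The components left after deleting all zones are called *regions*. SAS permutes each region so that its agents reach targets of their teams. It uses Property 5 on warehouse maps with $L\ge6D$ and Property 4 otherwise.

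### 4.3 Analysis of Properties

**Property 12.** *If $s=s_0+gz$ and $|s|\le\gamma\rho$, then $u_{j-s}=v_j$ for all $j\in[a,b]$, and $F(s)=F(s_0)+zc$. If every team has one agent, then $g=0$.*

*Reason.* The definitions of $D$ and $\rho$ give $a-\alpha\ge\gamma\rho$ and $\beta-b\ge\gamma\rho$. All relevant indices of $u$ thus lie in $[\alpha,\beta]$. This settles the case $g=0$.

Let $g>0$, so that $\rho>0$. Take distinct admissible shifts $s'$ and $s''$. Whenever $i$ and $i+s'-s''$ lie in $[\alpha,\beta]$, we have
$$u_i=v_{i+s'}=u_{i+s'-s''}.$$
The word $u_\alpha\dots u_\beta$ therefore has period $|s'-s''|\le2\rho$. Its length is at least $4\rho$, since $\ell\ge12T$.

By the theorem of Fine and Wilf [7], a word with periods $k$ and $k'$ and length at least $k+k'$ has period $\gcd(k,k')$. Repeated application shows that our word has period $g$. Hence $v_j=u_{j-s_0}=u_{j-s}$. Also, any $g$ consecutive letters sum to $c$, which gives the formula for $F(s)$. Finally, the word repeats a letter, so some team has at least two agents.

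**Property 13.** *If the aligned instance has a solution of makespan at most $T$, then some choice of admissible shifts satisfies the balance equations. Consequently, SAS does not discard $T$.*

*Reason.* For each long corridor, take $\sigma$ from Property 1. Since $T<\ell$, no agent can travel around a cycle through the corridor. Its crossings of any one edge therefore alternate in direction.

Suppose that $\sigma>0$ and $T\le x<\ell$. At least $\sigma$ agents make their first crossing of edge $(x,x+1)$ in the forward direction. They start at positions in $[x-T+1,x]$. Hence $\sigma\le\rho$, and symmetrically $\sigma\ge-\rho$. Property 1 now shows that $\sigma$ is admissible.

Since $D\ge2T$, only agents with indices in $[\alpha,\beta]$ cross the gate. Their net crossings by team sum to $F(\sigma)$. Every team is conserved, so the balance equations hold by Property 12. The vector $(\sigma/\rho)$ has maximum norm at most one. The CVP algorithm therefore finds one of norm at most $\gamma$.

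**Property 14.** *If SAS does not discard $T$, then its low level solves the aligned instance in $O((mD)^2)$ steps. On a warehouse map with $L\ge6D$, it takes $O(D\log D)$ steps.*

*Reason.* Any $\gamma T$ consecutive inner positions of a long corridor contain at least $|s|$ agents. Thus $|s|<D$, and Stage 1 takes at most $D$ steps.

Summing the balance equations over the teams shows that the shifts have zero net inflow into each part. Each part consists of one region and some pendant zones. The excesses that the shifts create at the junctions of a region therefore sum to zero. They can be canceled along at most $mD$ simple paths inside the regions, in total. These paths use no long corridor. Stage 2 thus takes $O(mD)$ steps. On a warehouse map with $L\ge6D$, all corridors are long and no such paths are needed, so it takes $O(D)$ steps.

In Stage 2, exactly the first group of Stage 1 enters the zone, and exactly the second group leaves it. The zone then holds agents $a-s,\dots,b-s$ in order. Agent $j-s$ started within $\gamma T$ of $p_j$ and is now within $3D$ of it. Stage 3 thus takes $O(D)$ steps, and it solves the zone by Property 12.

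Each gate has now carried $F(s)$. By the balance equations, every part has the correct number of agents of each team. Since the zones are solved, so does every region. Stage 4 is therefore possible.

Every region contains a junction, and the regions have $O(mD)$ vertices in total. Applying Property 4 to them one after another takes $O((mD)^2)$ steps. On a warehouse map with $L\ge6D$, the regions are balls of radius $D$. Property 5 handles all of them in $O(D\log D)$ steps.

**Theorem 2.** *SAS runs in polynomial time apart from its CVP calls and has the following guarantees.*

1. *On biconnected graphs, its first candidate has makespan $O(|V|\cdot\mathrm{OPT})$ and requires no CVP calls.*
2. *Its solution has makespan $O((m\gamma\,\mathrm{OPT})^2)$ on biconnected graphs and $O(\min\{\gamma,L\}\log L\cdot\mathrm{OPT})$ on $W(R,L)$.*
3. *If every team has one agent, then Part 2 holds with $\gamma=1$ and without CVP calls.*

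*Proof.* The displacements of $\pi_0$ sum to at most $2|V|\cdot\mathrm{OPT}$, so Property 4 gives Part 1.

For Part 2, consider $T=2\,\mathrm{OPT}$. Properties 13 and 14 give the bound for biconnected graphs. On $W(R,L)$, the second candidate has makespan $O((T+L)\log L)$. This is always $O(LT\log L)$, and it is $O(\gamma T\log L)$ if $L<6D$. If $L\ge6D$, then Property 14 gives makespan $O(\gamma T\log L)$.

For Part 3, Property 12 shows that the balance equations have no free unknowns. SAS only needs to check them. ∎

## 5 Approximability of TAPF

In this section, we combine the reduction and the algorithm.

**Theorem 3.** *The following statements about polynomial-time algorithms are equivalent.*

1. *The CVP can be approximated within a factor polynomial in the dimension.*
2. *For some $\varepsilon>0$, TAPF on warehouse maps can be approximated within $O(|V|^{1-\varepsilon})$ for any number of teams.*
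3. *For some $\varepsilon>0$ and some constant $q$, TAPF on warehouse maps can be approximated within $O(|V|^{1-\varepsilon})$ for two teams whose agents start at pairwise distance at least $q$.*

*Proof.* Assume Statement 1, so that $\gamma=O(m^c)$ for some constant $c\ge1$. Then
$$\min\{m^c,L\}\le(mL)^{c/(c+1)}=O(|V|^{c/(c+1)}),$$
and Theorem 2 gives Statement 2. Statement 2 implies Statement 3.

Assume Statement 3. Increasing $q$ only restricts the instances, so we may take $q$ even. Given a CVP instance, apply Theorem 1 for each $k=0,\dots,N$. If $\delta<2^k$, the TAPF algorithm returns a solution of makespan $T=O((R^2L)^{1-\varepsilon})$. A suitable $L=O(R^{2/\varepsilon})=N^{O(1)}$ makes this at most $L/12$.

Decode every returned solution of makespan at most $L/12$, and output the best lattice vector. The least $k$ with $\delta<2^k$ satisfies $2^k-1\le2\delta$. The output is thus a $2T$-approximation, where $2T\le L=N^{O(1)}$. Property 8 gives Statement 1. ∎

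The difficulty lies in the assignment itself.

**Corollary 4.** *Assume the lattice conjecture, and let $\varepsilon>0$. For two teams on warehouse maps, no polynomial-time algorithm always finds an assignment of agents to targets that admits a solution of makespan $O(|V|^{1-\varepsilon}\,\mathrm{OPT})$.*

*Proof.* Part 3 of Theorem 2 would turn such an assignment into a solution while losing only a factor $O(\log|V|)$. This contradicts Theorem 3. ∎

We finally ask what NP-hardness alone can give. We use three results.

- For some constant $\kappa>0$, approximating the shortest nonzero lattice vector in the maximum norm within the $\kappa$-th power of the instance length is NP-hard. This is the case $p=\infty$ of the polynomial-gap reduction of Hair and Sahai [11].
- The shortest vector problem reduces to the CVP with the same norm, dimension and factor [10].
- The Euclidean CVP with a gap of $c_0\sqrt n$ is in coNP for some constant $c_0$ [1]. Hence so is the maximum-norm CVP with a gap of $c_0n$.

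**Corollary 5.** *For some $c>0$, two-team TAPF on warehouse maps cannot be approximated within $|V|^c$ in polynomial time unless P = NP. However, for every $\varepsilon>0$, the gap problem with factor $|V|^{1/2+\varepsilon}$ on these maps is not NP-hard under many-one reductions unless NP = coNP.*

*Proof.* In the proof of Theorem 3, choose $L$ as for $\varepsilon=1/2$. Then $|V|=O(N^b)$ for a constant $b$. For $c\le1/2$, a $|V|^c$-approximation for TAPF gives an $O(N^{bc})$-approximation for the CVP. For sufficiently small $c$, this implies P = NP by the first two results.

For the second claim, let an instance and $T_0$ satisfy $\mathrm{OPT}>|V|^{1/2+\varepsilon}T_0$, with $|V|$ sufficiently large. We must certify that $\mathrm{OPT}>T_0$. Set $T=2T_0$ and $\gamma=\lceil c_0m\rceil$. We are done if the anonymous optimum exceeds $T_0$ or the displacement of $\pi_0$ exceeds $T$.

Otherwise, suppose that $L<6D$ or that the balance equations have a solution of norm at most $\gamma$. The proof of Theorem 2 then gives
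$$\mathrm{OPT}=O(\min\{m,L\}\,T\log L)=O(\sqrt{|V|}\log|V|\cdot T_0),$$
which is a contradiction. Hence some corridor has no admissible shift, or the equations have no integer solution, or their minimum norm exceeds $\gamma$. The first two cases can be checked in polynomial time. In the third case, [1] supplies a certificate that the minimum norm exceeds one. In each case, Property 13 rules out $\mathrm{OPT}\le T_0$. ∎

Only the first claim of Corollary 5 uses [11]. With the older result of Dinur [5] in its place, the same argument gives the factor $|V|^{c/\log\log|V|}$.

## 6 Conclusions

On warehouse maps, TAPF does not interpolate in difficulty between anonymous and non-anonymous MAPF. The first can be solved optimally and the second within a logarithmic factor. For two teams, improving the linear factor by any power of $|V|$ is equivalent to refuting the lattice conjecture.

These are worst-case results. The aisles of the hard instances are very long compared with their number, so the results are consistent with the good experimental performance of CBM. Our upper bounds require biconnected graphs, and we leave open whether an $O(|V|)$-approximation exists on all connected graphs.
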